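# A Sum-of-Squares Proof That the Two-Component Candecomp/Parafac Loss for the Kruskal–Harshman–Lundy Array Has an Unattained Infimum of 1

Claude

*Autonomous unpublished manuscript*

Ten Berge, Kiers and de Leeuw have proved that, with two real components, the Candecomp/Parafac loss for the 2 × 2 × 2 array of Kruskal, Harshman and Lundy always exceeds 1 but comes arbitrarily close to it. A simpler proof is given. Two plane rotations turn the loss into 1 plus three squares, which can be made arbitrarily small together but cannot all be zero. The same identity shows how fast the components must grow as the loss approaches 1.

Key words: Candecomp, Parafac, degenerate solutions, three-way rank, sums of squares.

The Candecomp/Parafac method of Carroll and Chang (1970) and Harshman (1970) approximates a three-way array by a sum of $r$ arrays of rank at most one. For a real $p \times q \times m$ array with frontal slabs $Z_1, \ldots, Z_m$, the loss is

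$$f(X,Y,C)=\sum_{k=1}^{m}\|Z_k-XC_kY'\|^2. \tag{1}$$

Here $X$, $Y$ and $C$ are real matrices of orders $p\times r$, $q\times r$ and $m\times r$, the diagonal matrix $C_k$ holds row $k$ of $C$, and the norm is the Frobenius norm.

Kruskal, Harshman and Lundy (1983) claimed that (1) has no minimum when $r=2$ and the slabs are

$$Z_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Z_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}. \tag{2}$$

Ten Berge, Kiers and de Leeuw (1988, Theorem 1) called (2) the "KHL data" and proved that $f>1$ everywhere while $\inf f=1$. They eliminate $C$ by regression, parametrize $X$ and $Y$ by four angles, and bound a trigonometric ratio. Singular normal equations are treated as a separate case.

De Silva and Lim (2008, Theorem 8.1) have shown that no real 2 × 2 × 2 array of rank three has a best approximation of rank two; see Katz (2022) and Brown, Kileel and Kolda (2025) for other proofs. That theorem does not give the value of the infimum. The full result has recently been obtained again by Yarotsky, Golikov and Gusev (2026, Proposition 2), for the array (2) with the sign of $Z_2$ reversed. They derive $f\ge1$ from a rank-one matrix approximation problem, rule out equality in a further step, and then construct an approximating family.

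The purpose of this note is to read the bound, its strictness and its sharpness from a single identity, (7) below. The proof needs no regression, no result on matrix approximation or array rank, and no distinction between singular and nonsingular cases. Two consequences, on divergence and symmetry, are added at the end and play no part in the proof.

The tools themselves are familiar. The complex form of the KHL data is well known, and is also used by Yarotsky et al. (2026). Rotating the fitted slabs so that they share a zero is the idea behind the generalized Schur decomposition (De Lathauwer, De Moor, & Vandewalle, 2004; Stegeman & De Lathauwer, 2009), and Rocci and Giordani (2010) have studied two-component degeneracy through a canonical form. The approximating families below are of the standard type described by Paatero (2000) and de Silva and Lim (2008, Theorem 1.1). What is offered here is the identity obtained by combining these tools, and the argument based on it.

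## Expressing the Loss in Terms of One Complex Matrix

From now on, let $r=2$ and let the data be (2). Write $i$ for the imaginary unit, and let a prime denote transposition without conjugation. Define

$$w\equiv\begin{pmatrix}1\\ i\end{pmatrix},\qquad D\equiv C_1+iC_2=\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix}.$$

Choosing the real matrix $C$ is the same as choosing the complex numbers $\alpha$ and $\beta$. Because $Z_1+iZ_2=ww'$, the two residual slabs are the real and imaginary parts of $ww'-XDY'$. Hence

$$f(X,Y,C)=\|ww'-XDY'\|^2=\left\|\begin{pmatrix}1&i\\ i&-1\end{pmatrix}-\alpha\,x_1y_1'-\beta\,x_2y_2'\right\|^2, \tag{3}$$

where the real vectors $x_j$ and $y_j$ are the columns of $X$ and $Y$.

A plane rotation merely multiplies $w$ by a scalar of modulus one:

$$\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}w=e^{i\theta}w. \tag{4}$$

For any two rotations $U$ and $V$ we therefore have $Uww'V'=\zeta ww'$ with $|\zeta|=1$, and

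$$U(ww'-XDY')V'=\zeta\,\bigl[ww'-(UX)(D/\zeta)(VY)'\bigr]. \tag{5}$$

Taking norms shows that replacing $X$, $Y$, $D$ by $UX$, $VY$, $D/\zeta$ does not change the loss.

## The Infimum for the KHL Data With Two Components

*Lemma 1.* For the KHL data with $r=2$, the values of $f$ are exactly the values of (7) below, with $\alpha,\beta$ complex and $a_1,a_2,b_1,b_2$ real.

*Proof.* By (5), we may rotate $X$ so that the second element of $x_1$ is zero, and rotate $Y$ so that the second element of $y_2$ is zero. Then

$$x_1y_1'=\begin{pmatrix}a_1&a_2\\0&0\end{pmatrix},\qquad x_2y_2'=\begin{pmatrix}b_1&0\\b_2&0\end{pmatrix} \tag{6}$$

with real elements. All such pairs of matrices occur, as is seen by taking $x_1=y_2=(1,0)'$. Adding the squared moduli of the four elements in (3) gives

$$f=1+|i-\alpha a_2|^2+|i-\beta b_2|^2+|1-\alpha a_1-\beta b_1|^2. \tag{7}$$

∎

*Theorem 1.* For the KHL data with $r=2$, every real $X$, $Y$ and $C$ give $f(X,Y,C)>1$, and the infimum of $f$ is 1.

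*Proof.* If the first two squares in (7) are zero, then $\alpha$ and $\beta$ are purely imaginary. In that case $1-\alpha a_1-\beta b_1$ has real part 1, so the third square is not zero. Hence $f>1$.

For $\varepsilon>0$, take

$$a_1=b_1=1,\qquad a_2=-b_2=\varepsilon,\qquad \alpha=\tfrac12+\frac{i}{\varepsilon},\qquad \beta=\tfrac12-\frac{i}{\varepsilon}. \tag{8}$$

The three squares are then $\varepsilon^2/4$, $\varepsilon^2/4$ and $0$. Thus $f=1+\varepsilon^2/2$, which tends to 1 as $\varepsilon\to0$. ∎

## Divergence and Symmetry of the Solutions

Krijnen, Dijkstra and Stegeman (2008) have shown that components diverge when the Candecomp/Parafac loss approaches an infimum that is not attained. For the KHL data, (7) supplies the rate. Let

$$s\equiv\|\alpha\,x_1y_1'\|^2+\|\beta\,x_2y_2'\|^2$$

be the total of the sums of squares of the two components, taken separately.

*Corollary 1.* For the KHL data with $r=2$, every real $X$, $Y$ and $C$ satisfy

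$$(f-1)(1+s)\ge1, \tag{9}$$

and the constant on the right cannot be increased.

*Proof.* The replacement following (5) preserves $s$, so we may assume (6). Put $\rho_1=i-\alpha a_2$, $\rho_2=i-\beta b_2$ and $\rho_3=1-\alpha a_1-\beta b_1$. Since $\operatorname{Im}(\bar\alpha\rho_1)=\operatorname{Re}\alpha$ and $\operatorname{Im}(\bar\beta\rho_2)=\operatorname{Re}\beta$, we have

$$1=a_1\operatorname{Im}(\bar\alpha\rho_1)+b_1\operatorname{Im}(\bar\beta\rho_2)+\operatorname{Re}\rho_3 .$$

The Cauchy–Schwarz inequality and (7) now give

$$1\le\bigl(|\alpha a_1|^2+|\beta b_1|^2+1\bigr)(f-1)\le(1+s)(f-1).$$

For the family (8), $f-1=\varepsilon^2/2$ and $s=2(\tfrac14+\varepsilon^{-2})(1+\varepsilon^2)$, so the left side of (9) tends to 1 as $\varepsilon\to0$. ∎

Ten Berge et al. (1988) also inferred from their proof that the infimum can be approached both with $X=Y$ and with $X$ and $Y$ far apart. Both facts are easily recovered. The choice

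$$X=Y=\begin{pmatrix}1&1\\0&\varepsilon\end{pmatrix},\qquad \alpha=1-\frac{i}{\varepsilon},\qquad \beta=\frac{i}{\varepsilon}$$

gives

$$XDY'=\begin{pmatrix}1&i\\ i&i\varepsilon\end{pmatrix},$$

so that $f=1+\varepsilon^2$ by (3). The infimum under the constraint $X=Y$ is therefore still 1. Now apply (5) to this solution, with $U$ the identity and $V$ a quarter turn. The loss remains $1+\varepsilon^2$, while each column of $Y$ becomes orthogonal to the corresponding column of $X$.
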